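# CONTINUOUS HOMOTOPIES FOR THE LINEAR COMPLEMENTARITY PROBLEM CAN BE WORSE THAN ENUMERATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear complementarity problem of order $n$ with a P-matrix can be solved by inspecting its $2^n$ complementary bases. The probability-one homotopies studied by Watson, Bixler, and Poore are shown here to exceed this limit by an exponential factor. Lengths of zero curves are measured relative to their diameters. For the homotopy those authors recommend, every positive starting point admits a P-matrix problem with relative length at least $4^n/160$. The same bound holds for a symmetric positive definite problem and a suitable open set of starting points. For the standard homotopy, one diagonal problem produces exactly $3^n-1$ turning points from every starting point in the unit cube. The natural and Kojima–Saigal homotopies, by contrast, never exceed $n^22^n$ on P-matrices. For starting points near a constant positive vector, growth like $4^n$ in the number of oscillations persists for every twice continuously differentiable function in Mangasarian's family. A quadratic map outside that family avoids it.

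**Key words.** linear complementarity problem, probability-one homotopy, arc length, turning point, lower bound

**AMS subject classifications.** 65H20, 90C33, 90C60

## 1. Introduction

Let $M$ be a real $n\times n$ matrix and $q$ a real $n$-vector. The linear complementarity problem (LCP) $(q,M)$ asks for a solution of
$$w=Mz+q,\qquad w\ge0,\quad z\ge0,\quad w^tz=0 .$$
If $M$ is a P-matrix, the solution is unique and is given by one of the $2^n$ complementary bases.

Watson, Bixler, and Poore [14] compared several homotopies for this problem. The natural homotopies $\Lambda$ and $\Theta$ deform $M$ and $q$, and the Kojima–Saigal homotopy $K$ follows a weighted central path. Two artificial homotopies are built from Mangasarian's smooth reformulation [9]: the map $\rho_a$ of [13], and a map $\Psi_a$ that relaxes complementarity. Their experiments ranked $\Psi_a$ first and $\rho_a$ second. The step counts of both depended little on $n$, which they contrasted with the exponential worst case of pivoting.

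Exponentially long paths are known in many related settings. Murty [11] and Fathi [3] forced pivoting methods through all complementary cones, with triangular and symmetric positive definite matrices, respectively. There are exponential examples for regularization paths [4], [8] and central paths [1]. Goldberg, Papadimitriou, and Savani [5] obtained exponentially many reversals for homotopies of Brouwer functions and games. To our knowledge, none of these gives a P-matrix LCP a path whose complexity grows with a base larger than $2$. (The Lasso path of [8] has $(3^p+1)/2$ pieces, but the corresponding LCP has order $2p$.) For paths of the type followed by $\Lambda$, $\Theta$, and $K$ such growth is impossible, as we verify in §3.

The present paper shows that it does occur for the two artificial homotopies. The table gives the length of the zero curve divided by its diameter.

| Map | Matrices | Starting points | Relative length |
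|---|---|---|---|
| $\Lambda,\Theta,K$ | all P-matrices | as in [14] | $\le n^22^n$ |
| $\rho_a$ | one diagonal matrix | all of $[0,1]^n$ | $\ge 3^n/24$ |
| $\Psi_a$ | one triangular P-matrix | all of $[9.5,10]^n$ | $\ge 4^n/160$ |
| $\Psi_a$ | the same matrix | uniform in $(0,10]^n$ | mean $\ge0.4\,(2.1)^{n-3}$ |
| $\Psi_a$ | one symmetric positive definite matrix | a specially scaled box | $\ge4^n/160$ |

All of these examples have polynomial bit size. So in the worst case the ranking of [14] is reversed, and tracking $\Psi_a$ closely takes about the square of the number of steps needed to try every basis.

Section 2 fixes notation and §3 proves the upper bounds. Section 4 treats $\rho_a$, and §§5–6 treat $\Psi_a$. Section 7 shows that no other smooth choice of Mangasarian's function removes the effect, §8 gives a map that does, and §9 concludes.

## 2. Preliminaries

We write $E^n$ for real $n$-space and $e$ for the vector of ones. Lengths and distances are taken in the maximum norm. A *P-matrix* has positive principal minors. A matrix $M$ is *strictly semimonotone* if $\max_k z_k(Mz)_k>0$ for every nonzero $z\ge0$. Every P-matrix has this property (see [14, §6]).

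For scalars $z,w$ put
$$h(z,w)=z^3+w^3-|z-w|^3,\qquad x=z-w,\qquad y=z+w .$$
Then
$$4h=y^3+3x^2y-4|x|^3,\qquad\text{and}\qquad h=w(3z^2-3zw+2w^2)\ \text{ if } w\le z. \tag{2.1}$$
The first expression increases strictly with $y$ and vanishes at $y=|x|$. Hence $h$ has the sign of $\min(z,w)$.

With $w=Mz+q$, the artificial homotopies of [14] have components
$$(\rho_a)_i=\lambda h(z_i,w_i)+(1-\lambda)(z_i-a_i),\qquad
(\Psi_a)_i=\lambda h(z_i,w_i)+(1-\lambda)(z_i^3-a_i^3).$$
Their zero curves start at $(\lambda,z)=(0,a)$. Throughout,
$$x_i=z_i-w_i,\qquad y_i=z_i+w_i,\qquad \varepsilon=(1-\lambda)/\lambda .$$

For a P-matrix, the zero curve of $\Lambda$ consists of the solutions of $(q,(1-\lambda)I+\lambda M)$. That of $\Theta$ consists of the solutions of $(\lambda q+(1-\lambda)\|q\|_\infty e,M)$. The curve of $K$ starts at a strictly feasible $(w^0,z^0)$ and is defined by $w=Mz+q$ and $w_iz_i=(1-\lambda)w_i^0z_i^0$. Its Jacobian matrix has full rank for $\lambda<1$ [14, Theorem 9.1].

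Let $\gamma$ be a zero curve, restricted to $\lambda<1$. Its *relative length* $L(\gamma)$ is the length of the path traced by $z$ divided by the diameter of that path, or $0$ if $z$ is constant. This normalization gives no credit for merely large numbers. The *order* $\operatorname{ord}\gamma$ is the supremum of the number of sign changes along $\gamma$ of an affine function of $z$.

For any finite sequence of points on $\gamma$, the sum of the increments $|\Delta z_i|$ equals the integral over $t$ of the number of sign changes of $z_i-t$. Consequently, if for each $i$ and almost every $t$ the function $z_i-t$ changes sign at most $N$ times, then $L(\gamma)\le nN$. In particular,
$$L(\gamma)\le n\operatorname{ord}\gamma. \tag{2.2}$$

A function makes $N$ *swings across* $[p,r]$ if at $N+1$ successive points it is alternately $\le p$ and $\ge r$, beginning with either. Swings bound the work of tracking. Suppose that $z_n$ makes $N$ swings across $[p,r]$, and that a polygonal path can be traversed together with $\gamma$ at distance less than $(r-p)/2$. Then $z_n-(p+r)/2$ changes sign at least $N$ times on the polygon, which therefore has at least $N$ segments.

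The next lemma is the familiar multiplication of oscillations under composition; compare [12].

**LEMMA 2.1.** *Let $u,v$ be continuous on an interval, and let $u$ make $N$ swings across an interval containing $\xi_0<\dots<\xi_k$. Suppose that $v\ge r$ whenever $u=\xi_j$ with $j$ of one parity, and $v\le p<r$ whenever $u=\xi_j$ with $j$ of the other parity. Then $v$ makes $kN$ swings across $[p,r]$.*

*Proof.* During each of its swings, $u$ takes the values $\xi_j$ in increasing or in decreasing order. This gives $k$ swings of $v$. The directions alternate, so each list ends with the value that begins the next. The lists can therefore be concatenated. □

We also need a slight strengthening of [14, Lemma 6.2].

**LEMMA 2.2.** *Let $M$ be strictly semimonotone and $a,q\in E^n$. Every $z\ge0$ of sufficiently large norm has an index $k$ with $z_k>a_k$ and $w_k>0$.*

*Proof.* By compactness there is $c>0$ such that each nonzero $z\ge0$ has an index $k$ with $z_k(Mz)_k\ge c\|z\|^2$. Then $z_k\ge c\|z\|/\|M\|$ and $(Mz)_k\ge c\|z\|$. □

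## 3. Upper bounds

The following bounds come from counting intersections with hyperplanes, a method used for central paths in [2].

**PROPOSITION 3.1.** (a) *If $M$ is a P-matrix, the zero curves of $\Lambda$, $\Theta$, and $K$ have order at most $n2^n$ and relative length at most $n^22^n$.*

(b) *For any $M$, a zero curve of $\rho_a$ or $\Psi_a$ along which the Jacobian matrix has full rank has order at most $n6^n$ and relative length at most $n^26^n$.*

*Proof.* If an affine function $f(z)$ changes sign $N$ times on $\gamma$, then $f=t$ at $N$ or more points of $\gamma$ for all small $|t|$. By (2.2), it suffices to count these points for almost every $t$.

Consider $\Lambda$ or $\Theta$, and fix the support of $z$. By Cramer's rule, $f(z)$ is a quotient of polynomials in $\lambda$ of degree at most $n$. It takes each value $t$, with at most one exception, at most $n$ times. There are $2^n$ supports.

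For the other maps, Sard's theorem allows us to take $t$ to be a regular value of $f$ on $\gamma$. Each point to be counted is then a nonsingular solution of the homotopy equations together with $f=t$. For $K$, the system has $n$ quadratic equations and the rest are linear, so Bézout's theorem gives $2^n$.

For $\rho_a$ and $\Psi_a$, fix the signs of the $x_i$, choosing either sign if $x_i=0$. Replacing $|x_i|^3$ by $\pm x_i^3$ accordingly changes neither the value nor the Jacobian matrix at the point. The two-homogeneous Bézout theorem [10] says that $n$ polynomial equations of degree at most $1$ in $\lambda$ and at most $d$ in $z$, together with one linear equation in $z$, have at most $nd^{n-1}$ isolated solutions. Here $d=3$, and there are $2^n$ sign patterns. □

## 4. The 1979 homotopy

Long zero curves of $\rho_a$ were observed in [14]. In fact they arise even when the LCP splits into $n$ scalar problems. Let
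$$m_i=\frac{n+i}{100n},\qquad b_i=100n(1+5m_i),\qquad M=\operatorname{diag}(m_1,\dots,m_n),\qquad q=-b. \tag{4.1}$$
The matrix is positive definite, with condition number less than $2$. Fix $a\in[0,1]^n$.

The function $h(z_i,m_iz_i-b_i)$ has the sign of $z_i-b_i/m_i$. So for $0<\lambda<1$ the $i$th equation forces $a_i<z_i<b_i/m_i$. By (2.1) it reads
$$\varepsilon=F_i(z_i):=b_i^2\,f(z_i/b_i;\,m_i,\,a_i/b_i),$$
where
$$f(\zeta;m,\alpha)=\frac{P(\zeta)}{\zeta-\alpha},\qquad P=3\zeta^2v+3\zeta v^2+2v^3,\qquad v=1-m\zeta .$$

**LEMMA 4.1.** *Each $F_i$ has exactly two critical points. It decreases from $\infty$ to a value $\varepsilon_i^-$, taken at some $z_i<2b_i$. It then increases to a value $\varepsilon_i^+$, taken at some $z_i>15b_i$, and then decreases to $0$. Moreover,*
$$\varepsilon_1^-<\dots<\varepsilon_n^-<\varepsilon_n^+<\dots<\varepsilon_1^+ .$$

*Proof.* Let $0.01\le m\le0.02$ and $0\le\alpha\le0.01$. The numerator of $f'$ is $(\zeta-\alpha)P'-P$, whose derivative is $(\zeta-\alpha)P''$. Since $P$ is a cubic, $f'$ has at most two zeros with $\zeta>\alpha$, counted with multiplicity.

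Substitution gives $f(1/2)>8.2$, $f(1)\le8$, and $f(2)>9$. Thus there is a local minimum in $(1/2,2)$. Next,
$$f(15)<49(1-15m)<75(1-25m)<f(25),\qquad f(1/m)=0,$$
so there is a local maximum in $(15,1/m)$. These are the only critical points. Both are nondegenerate, so they depend smoothly on $(m,\alpha)$. The derivatives of the critical values are therefore the partial derivatives of $f$ at the critical points.

We have
$$-\frac{3\zeta}{v}\le\frac{\partial\log f}{\partial m}\le-\frac{\zeta}{v}.$$
This derivative is at least $-6.25$ at the minimum and at most $-15$ at the maximum. The derivative of $\log(1+5m)^2$ lies between $9$ and $10$.

Put $\Delta=1/(100n)=m_{i+1}-m_i$. When $a=0$, it follows that passing from $i$ to $i+1$ raises $\log\varepsilon_i^-$ by at least $2.75\Delta$ and lowers $\log\varepsilon_i^+$ by at least $5\Delta$. At both critical points,
$$0<\frac{\partial\log f}{\partial\alpha}=\frac1{\zeta-\alpha}<2.1,$$
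and $a_i/b_i<\Delta$. Restoring $a$ thus raises each logarithm by an amount between $0$ and $2.1\Delta$, which preserves the ordering. □

The scalar equations interact only through the common value of $\varepsilon$. This is the setting of the mountain climbing problem [6], in which climbers must stay at equal heights. The backtracking used below is the standard mechanism of that problem.

**THEOREM 4.2.** *For the problem (4.1) and every $a\in[0,1]^n$, the zero set of $\rho_a$ in $[0,1)\times E^n$ is a single curve $\gamma$, along which $D\rho_a$ has full rank. The parameter $\lambda$ reverses direction exactly $3^n-1$ times on $\gamma$, and $L(\gamma)\ge3^n/24$.*

*Proof.* Let $\Gamma_k$ be the set of $(\varepsilon,z_1,\dots,z_k)$ with $\varepsilon>0$ and $F_i(z_i)=\varepsilon$ for $i\le k$. We claim that $\Gamma_k$ is an arc from $\varepsilon=\infty$ to $\varepsilon=0$ made of $3^k$ laps, on which $\varepsilon$ alternately decreases and increases. We also claim that each lap joins a value in $\{0,\varepsilon_1^-,\dots,\varepsilon_k^-\}$ to a value in $\{\infty,\varepsilon_1^+,\dots,\varepsilon_k^+\}$.

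This is clear for $k=0$. Assume it for some $k<n$. By Lemma 4.1, the range of $\varepsilon$ on each lap contains $[\varepsilon_{k+1}^-,\varepsilon_{k+1}^+]$ in its interior. The part of $\Gamma_{k+1}$ above that lap is a copy of the part of the graph of $F_{k+1}$ with values in this range. It is an arc with three laps. Where two old laps meet, $F_{k+1}(z_{k+1})=\varepsilon$ has only one solution, so the new arcs join end to end. This proves the claim, and $\Gamma_n$ is the zero set for $0<\lambda<1$.

The matrix $D_z\rho_a$ is diagonal, and equals $I$ at $\lambda=0$. Elsewhere on $\gamma$ its $i$th entry vanishes only if $F_i'(z_i)=0$. The $2n$ critical values are distinct, so at most one entry vanishes at a time. Also
$$\partial(\rho_a)_i/\partial\lambda=h(z_i,w_i)-(z_i-a_i)<0 .$$
Hence $D\rho_a$ has rank $n$.

Above each of the $3^{n-1}$ laps of $\Gamma_{n-1}$, the coordinate $z_n$ moves by at least $13b_n$. The diameter is at most $\max_i b_i/m_i\le100b_n$. Thus $L(\gamma)\ge0.13\cdot3^{n-1}>3^n/24$. □

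The base $3$ is exact for this class of matrices.

**PROPOSITION 4.3.** *If $M$ is diagonal with positive diagonal entries, every zero curve of $\rho_a$ without self-intersections has $L(\gamma)\le n3^{n-1}$.*

*Proof.* For $m>0$, the $C^2$ function $z\mapsto h(z,mz+q_i)$ has third derivative $6(1+m^3\pm|1-m|^3)>0$, except possibly at one point. So for each $\lambda$, each scalar equation has at most three roots. Prescribing $z_i=t\ne a_i$ leaves at most one value of $\lambda$, and hence at most $3^{n-1}$ points. Now apply the remark preceding (2.2). □

## 5. Relaxation of complementarity

For P-matrices the map $\Psi_a$ has no turning points, and the restrictions on $a$ in [14, Theorem 6.5] can be reduced to $a>0$.

**LEMMA 5.1.** *Let $M$ be a P-matrix and $a>0$. The zero set of $\Psi_a$ in $[0,1)\times E^n$ is the graph of a $C^2$ function $z(\lambda)>0$, along which $D_z\Psi_a$ is invertible. As $\lambda\to1$, $z(\lambda)$ tends to the solution of $(q,M)$. On this curve,*
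$$w_i>0\ \Rightarrow\ z_i\le a_i,\qquad z_i\le\max(x_i,a_i),\qquad z_i\le|x_i|+\varepsilon^{1/3}a_i. \tag{5.1}$$

*Proof.* The sign of $h$ gives $z_i>0$ at every zero, and also the first assertion in (5.1). The second follows because $w_i\le0$ means $z_i\le x_i$. For the third, write $z_i=\max(x_i,0)+\min(z_i,w_i)$. If the last term is positive, (2.1) and the symmetry of $h$ show that its cube is at most $h(z_i,w_i)\le\varepsilon a_i^3$.

Regard $(\Psi_a)_i$ as a function of $z_i$ and $w_i$. Its partial derivatives are
$$p_i=3(z_i^2-\lambda x_i|x_i|),\qquad r_i=3\lambda(w_i^2+x_i|x_i|).$$
Since $z_i>0$, we have $r_i\ge0$. If $w_i\ge0$, then $x_i\le z_i$ and $p_i>0$. If $w_i<0$, Euler's identity gives $z_ip_i+w_ir_i=3(1-\lambda)a_i^3>0$ at a zero, and again $p_i>0$. Expansion in principal minors now shows that
$$D_z\Psi_a=\operatorname{diag}(p)+\operatorname{diag}(r)M$$
has positive determinant.

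The zero set is bounded by Lemma 2.2. By the implicit function theorem, the number of zeros with a given $\lambda$ is therefore finite and locally constant. It equals one at $\lambda=0$. Every limit point at $\lambda=1$ solves the LCP, whose solution is unique. □

For (4.1) and $a>0$, each $z_i(\lambda)$ takes each value other than $a_i$ at most once, because the $i$th equation is affine in $\lambda$. So $\Psi_a$ has relative length at most $n$ there.

The weakness of $\Psi_a$ lies in the shape of the level curves of $h$. Since
$$h(1+s,1-s)=2+6s^2-8|s|^3,$$
a line $y=\text{const}$ can meet a positive level curve four times. In the $(x,y)$ plane the level curve is shaped like the letter W, whereas the complementarity set $y=|x|$ is shaped like a V. The next lemma makes this quantitative.

Fix $A\ge10$, and write
$$a_i=A\alpha_i,\qquad \tau=4A^3\varepsilon,\qquad J=\{\lambda:1.18\le\tau\le1.21\}.$$
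The $i$th equation becomes $G(x_i,y_i)=0$, where
$$G(x,y)=y^3+3x^2y-4|x|^3+\tau\left[\Big(\frac{x+y}{2A}\Big)^3-\alpha_i^3\right].$$
The function $G$ increases strictly with $y$. In the next two lemmas, $M$ is a P-matrix and $0<\alpha_i\le1$ for all $i$.

**LEMMA 5.2.** *Suppose that on $J$ the function $x_i$ makes $N$ swings across $[-2,2]$, and that*
$$|x_{i+1}-(600y_i-597)|\le1 .$$
*Then $x_{i+1}$ makes $2N$ swings across $[-2,2]$ on $J$. If $\alpha_i\ge0.95$, it makes $4N$.*

*Proof.* On $J$ we have
$$G(\pm2,1)<-18,\qquad G(\pm\tfrac12,0.99)>1.2127-1.21>0 .$$
If $\alpha_i\ge0.95$, then also
$$G(0,1)\le1-1.18\,(0.95^3-20^{-3})<0 .$$
Thus $y_i>1$ and $x_{i+1}>2$ whenever $x_i=\pm2$. If $\alpha_i\ge0.95$, the same holds whenever $x_i=0$. Whenever $x_i=\pm\frac12$, we have $y_i<0.99$ and $x_{i+1}<-2$. Apply Lemma 2.1 with the points $-2,\frac12,2$, or with $-2,-\frac12,0,\frac12,2$. □

The last coordinate is used to magnify the oscillation to the size of the whole curve.

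**LEMMA 5.3.** *Suppose that*
$$w_n=\mu\big(z_n-R(1-z_{n-1})\big),\qquad R\ge20A,\quad \mu\ge A^{-3}. \tag{5.2}$$
*Then $z_n\le R$ on the whole curve. If $x_{n-1}$ makes $N$ swings across $[-2,2]$ on $J$, then $z_n$ makes $N$ swings across $[0.05R,0.45R]$.*

*Proof.* If $z_n>R$, then $w_n>0$, contrary to (5.1). Now let $\lambda\in J$, so that $\varepsilon<\mu$.

If $x_{n-1}=2$, then $G(2,0)<0$ gives $z_{n-1}>1$. Hence $w_n>0$ and $z_n\le A\le0.05R$.

If $x_{n-1}=-2$, then $G(-2,2.2)>0$ gives $z_{n-1}<0.1$. Suppose that $z_n\le0.45R$. Then $w_n<-\mu z_n$, and (2.1) gives $-h(z_n,w_n)>3\mu z_n^3$. This contradicts the equation $-h(z_n,w_n)=\varepsilon(z_n^3-a_n^3)$. So $z_n>0.45R$, and Lemma 2.1 applies with $k=1$. □

Let $n\ge4$ and $R\ge10^{4n}$. Define an LCP by the linear relations
$$\begin{aligned}
x_1&=100,\qquad x_2=40000\,w_1+398,\\
x_{i+1}&=600\,y_i-597\qquad(2\le i\le n-2),\\
x_n&=R(1-z_{n-1}).
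\end{aligned} \tag{5.3}$$
Since $w_i=z_i-x_i$ and $y_i=2z_i-x_i$, these express each $x_i$ as an affine function of $z_1,\dots,z_{i-1}$. They therefore have the form $w=Mz+q$ with $M$ unit lower triangular, hence a P-matrix. For $R=10^{4n}$, the data are integers of modulus at most $10^{4n}$.

**THEOREM 5.4.** *Consider the problem (5.3) and any $a\in(0,10]^n$. Let $k$ be the number of indices $2\le i\le n-2$ with $a_i\ge9.5$, and put $N=2^{\,n-3+k}$. On the zero curve $\gamma$ of $\Psi_a$, the vector $z$ stays in $[0,R]^n$ and $z_n$ makes $N$ swings across $[0.05R,0.45R]$. Hence $L(\gamma)\ge0.4N$. In particular,*
$$L(\gamma)\ge4^n/160\qquad\text{for all }a\in[9.5,10]^n .$$

*Proof.* Take $A=10$. With $u=-w_1$ and $z_1=100-u$, the function $G$ for the first equation equals
$$-4u(300z_1+2u^2)+\tau\,(z_1^3/1000-\alpha_1^3),$$
and it decreases with $u$. For $\tau=1.18$ and $u=0.0099$, it is less than $-1187+1180<0$. For $\tau=1.21$ and $u=0.01$, it is greater than $-1200+1208>0$. So $w_1>-0.0099$ at one end of $J$ and $w_1<-0.01$ at the other. Thus $x_2$ makes one swing across $[-2,2]$.

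Applying Lemma 5.2 for $i=2,\dots,n-2$ gives $N$ swings of $x_{n-1}$. Lemma 5.3, with $\mu=1$, gives the assertions about $z_n$.

Finally, $0<z_i\le\max(x_i,10)$ by (5.1). Induction in (5.3) shows that $|x_i|$ and $z_i$ are at most $10^{4i}$ for $i<n$ and all $\lambda$. So the diameter is at most $R$, while the length is at least $0.4RN$. □

By §2, a polygonal tracker needs $N$ steps here even if it may stray from the curve by anything less than a fifth of the diameter. Neither a special nor a uniformly random starting point restores the base $2$.

**COROLLARY 5.5.** *Let $n\ge4$.*

(a) *For every $a>0$ there is a problem with a unit lower triangular matrix for which the zero curve of $\Psi_a$ has $L(\gamma)\ge4^n/160$.*

(b) *For the problem (5.3) and $a$ uniform in $(0,10]^n$, the mean of $L(\gamma)$ is at least $0.4\,(2.1)^{n-3}$. Moreover, $L(\gamma)\ge2^{1.04n}$ with probability tending to one as $n\to\infty$.*

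*Proof.* The function $(\Psi_a)_i$ is homogeneous in $(z_i,w_i,a_i)$. So for a positive diagonal matrix $D$, the substitution
$$(q,M,a)\mapsto(Dq,\,DMD^{-1},\,Da) \tag{5.4}$$
replaces $z(\lambda)$ by $Dz(\lambda)$. For (a), apply it to (5.3) and the starting point $10e$, with $D=\operatorname{diag}(a)/10$ and $R=10^{4n}\max_i a_i/a_n$. The bounds in the last proof show that the new diameter is at most $a_nR/10$. The new length is at least $0.4\cdot4^{n-3}a_nR/10$.

For (b), $k$ is binomial with parameters $n-3$ and $1/20$. Thus $2^k$ has mean $1.05^{n-3}$, and $k/n\to0.05$ in probability. □

## 6. Symmetric positive definite matrices

The same growth occurs for strictly convex quadratic programs. We add a very small upper triangle to the matrix and symmetrize by (5.4). The price is a starting point whose components have very different sizes.

**THEOREM 6.1.** *For every $n\ge4$ there are a symmetric positive definite matrix $\bar M$ and vectors $\bar q$ and $\bar a>0$, with rational entries of $O(n^2)$ bits, having the following property. For every starting point $a$ with $0.999\,\bar a\le a\le\bar a$, the zero curve of $\Psi_a$ for $(\bar q,\bar M)$ has $L(\gamma)\ge4^n/160$.*

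*Proof.* Put
$$B=10^{4n},\quad \eta=B^{-2},\quad A=\eta^{-2n},\quad R=20A,\quad \mu=A^{-3}.$$
Let $D=\operatorname{diag}(d)$, where $d_i=\eta^{i-1}$ for $i<n$ and $d_n=1$. Note that
$$\mu R^2/d_{n-1}^2=400\eta^4. \tag{6.1}$$
Define affine functions of $z$ by
$$X_1=0,\qquad X_2=2000z_1-1060,\qquad X_{i+1}=600(2z_i-X_i)-597\quad(2\le i\le n-2).$$
Their coefficients have modulus at most $B$.

Write the relations $w_i=z_i-X_i$ $(i<n)$ and (5.2) as $w=Tz+q$, with $T$ lower triangular. Let $U$ be strictly upper triangular, with $U_{ij}=(d_j/d_i)^2T_{ji}$ for $i<j$. Set
$$M=T+U,\qquad \bar M=DMD^{-1},\qquad \bar q=Dq,\qquad \bar a=A\,De .$$

The matrix $\bar M$ is symmetric. Its leading block of order $n-1$ has unit diagonal and off-diagonal entries of modulus at most $\eta B=1/B$. The nonzero entries of its last row are $\mu R/d_{n-1}$ and $\mu$. Dividing the last row and column by $\sqrt\mu$ turns these into $20\eta^2$ and $1$, by (6.1). The result is strictly diagonally dominant. Hence $\bar M$ is positive definite and $M$ is a P-matrix.

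By (5.4), we may study the curve $z(\lambda)$ of $(q,M)$ from a starting point $A\alpha$ with $\alpha\in[0.999,1]^n$. For $i<n$ we have $x_i=X_i-s_i$, where $s=Uz$. Fix $\lambda$, and let $c=1$ if $\lambda\in J$ and $c=A$ otherwise. By (5.1),
$$z_i\le Y_i:=|X_i|+\|s\|+c\qquad(i<n).$$
The recursion for $X_i$ gives $Y_{i+1}\le10^4Y_i$, and so
$$z_i\le10^{4(i-1)}(\|s\|+c)\qquad(i<n). \tag{6.2}$$
Lemma 5.3 gives $z_n\le R$. With (6.1) and (6.2), this yields
$$\|s\|\le n\eta^2B^2(\|s\|+c)+400\eta^4 .$$
Therefore $\|s\|\le10^{-4}c$. In particular, $d_iz_i\le2A$ for $i<n$, and the path $Dz(\lambda)$ stays in $[0,R]^n$.

On $J$ we have $\|s\|\le10^{-4}$. Hence $|x_1|\le10^{-4}$, and
$$|x_2-(1000y_1-1060)|\le1,\qquad |x_{i+1}-(600y_i-597)|\le1\quad(2\le i\le n-2).$$
For $\tau=1.18$ we have $G(x_1,1.057)>0$, because $1.057^3>1.1809$. For $\tau=1.21$ we have $G(x_1,1.063)<0$, because $1.063^3<1.202$ and $1.21\cdot0.999^3>1.206$. So $y_1<1.057$ at one end of $J$ and $y_1>1.063$ at the other. Thus $x_2$ makes one swing across $[-2,2]$.

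Lemmas 5.2 and 5.3 now give $4^{n-3}$ swings of $d_nz_n=z_n$ across $[0.05R,0.45R]$, and the bound follows. □

## 7. Other choices of Mangasarian's function

Mangasarian [9] allows any strictly increasing $\theta:E^1\to E^1$ with $\theta(0)=0$ in
$$h_\theta(z,w)=\theta(z)+\theta(w)-\theta(|z-w|).$$
The transversality theorem used in [14] requires a $C^2$ map. If $\theta$ is $C^2$, then $h_\theta$ is $C^2$ exactly when $\theta'(0)=0$. Call such a $\theta$ *admissible*. Since $\theta'\ge0$ then has a minimum at $0$, also $\theta''(0)=0$. We show that this alone forces the W shape.

Consider the homotopy with components
$$\lambda h_\theta(z_i,w_i)+(1-\lambda)\big(g(z_i)-g(a_i)\big), \tag{7.1}$$
where $g(t)=t$ or $g=\theta$. For $\theta(t)=t^3$, these are $\rho_a$ and $\Psi_a$.

For fixed $x_i=x$, the expression (7.1) increases strictly with $z_i$. It has a unique root $\sigma(\lambda,x,a_i)$, which lies between $a_i$ and $\max(x,0)$ and is continuous in its arguments. If $M$ is unit lower triangular, forward substitution shows that the zero set is the graph $\gamma$ of a continuous function of $\lambda$.

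**LEMMA 7.1.** *Let $\theta$ be admissible and $\alpha>0$. There are $\lambda^*\in(0,1)$, numbers $0<\xi<\alpha\le X$, and an affine function $\ell$ with rational coefficients, such that $u(x)=\sigma(\lambda^*,x,\alpha)$ has the following properties. The value $u(0)$ is rational and less than $\alpha/2$, and $u-\ell$ has the strict signs $+,-,+,-,+$ at $-X,-\xi,0,\xi,\alpha$.*

*Proof.* Since $\theta'(0)=0$ and $\theta$ is strictly increasing, there is a rational $t\in(0,\alpha/2)$ with $\theta''(t)>0$. Then $t$ does not minimize $\theta'$, so $\theta'(t)>0$.

The root $\sigma(\lambda,0,\alpha)$ solves $2\lambda\theta(z)=(1-\lambda)(g(\alpha)-g(z))$. It decreases strictly from $\alpha$ to $0$ as $\lambda$ runs from $0$ to $1$. Choose $\lambda^*$ so that $u(0)=t$. With $\varepsilon=(1-\lambda^*)/\lambda^*$,
$$\theta(u)+\theta(u-x)-\theta(|x|)+\varepsilon g(u)=\varepsilon g(\alpha).$$

Put $c=2\theta'(t)+\varepsilon g'(t)>0$. By the implicit function theorem, $u$ is $C^2$ near $0$. The first two derivatives of $\theta(|x|)$ vanish at $0$. So at $x=0$,
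$$c\,u'=\theta'(t),\qquad c\,u''=-\theta''(t)\big[(u')^2+(u'-1)^2\big]-\varepsilon g''(t)(u')^2 .$$
For either choice of $g$, it follows that $0<u'(0)\le\frac12$ and $u''(0)<0$.

Let $\ell_0$ be the tangent to $u$ at $0$. Then $u<\ell_0$ at $\pm\xi$ for small $\xi>0$. Also $u(\alpha)=\alpha>\ell_0(\alpha)$, and $u(-X)\ge0>\ell_0(-X)$ for large $X$. Lower $\ell_0$ slightly, and then approximate its coefficients closely by rationals. □

**THEOREM 7.2.** *Let $\theta$ be admissible, let $g(t)=t$ or $g=\theta$, and let $\alpha>0$. There is $\delta>0$ such that for every $n\ge2$ some LCP with a unit lower triangular matrix has the following property. Whenever $\|a-\alpha e\|\le\delta$, the zero curve of (7.1) has order at least $4^{n-1}$, and $z_n$ makes $4^{n-2}$ swings across $[\alpha/2,3\alpha/4]$. The data are rationals of $O(n)$ bits, with a constant depending on $\theta$, $g$, and $\alpha$.*

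*Proof.* Use Lemma 7.1, and put $t=u(0)$. By continuity there are a compact interval $J^*$ with $\lambda^*$ in its interior and numbers $\beta,\delta>0$ such that the following hold for $\lambda\in J^*$ and $|a_i-\alpha|\le\delta$:

(i) $\sigma(\lambda,x,a_i)-\ell(x)$ has the stated signs, and modulus at least $\beta$, at the five points of the lemma;

(ii) $\sigma(\lambda,0,a_i)<\alpha/2$ and $\sigma(\lambda,\alpha,a_i)>3\alpha/4$.

Since $\sigma(\lambda,0,\alpha)$ is strictly monotone, we may decrease $\beta$ and $\delta$ so that, in addition, $\sigma(\lambda,0,a_i)-t$ has opposite signs and modulus at least $\beta$ at the ends of $J^*$. None of these choices involves $n$.

Take an integer $C\ge X/\beta$, and define
$$x_1=0,\qquad x_2=C(z_1-t),\qquad x_{i+1}=C\big(z_i-\ell(x_i)\big)\quad(2\le i\le n).$$
The relations for $x_1,\dots,x_n$ define the LCP, and $x_{n+1}$ is an additional affine function of $z$.

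On $J^*$, $x_2$ makes one swing across $[-X,X]$. By (i) and Lemma 2.1, $x_i$ makes $4^{i-2}$ such swings for $2\le i\le n+1$. The case $i=n+1$ bounds the order. The case $i=n$, together with (ii) and Lemma 2.1, gives the swings of $z_n$. □

Thus a polygonal tracker with a fixed tolerance below $\alpha/8$ needs $4^{n-2}$ steps on some P-matrix problem, whichever admissible $\theta$ is used.

## 8. A quadratic homotopy

Smoothness and global convergence do not by themselves force a base above $2$. Take $g=\theta$ in (7.1) with the nonmonotone function $\theta(t)=t^2$. This gives
$$(\Phi_a)_i=2\lambda z_iw_i+(1-\lambda)(z_i^2-a_i^2).$$
Its zero curve is a regularized central path, related to the trajectories of [7] and [15]. No novelty is claimed for the map, which is included for comparison.

**PROPOSITION 8.1.** *Let $M$ be strictly semimonotone and $q\in E^n$. For almost every $a>0$, the zero curve $\gamma$ of $\Phi_a$ from $(0,a)$ is bounded, has a Jacobian matrix of full rank, and accumulates at $\lambda=1$. Every such accumulation point solves $(q,M)$, and $L(\gamma)\le n^22^{n-1}$.*

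*Proof.* For $a>0$ and $\lambda<1$, the derivative with respect to $a$ is invertible. By the parametrized Sard theorem [14, Lemma 2.1], $D\Phi_a$ therefore has full rank on the zero set for almost every $a>0$.

No zero with $\lambda<1$ has $z_i=0$, so $z>0$ on $\gamma$. In that region $(0,a)$ is the only zero with $\lambda=0$, and $D_z\Phi_a$ is invertible there. The curve is bounded by Lemma 2.2. It can neither end nor return to $\lambda=0$, so it accumulates at $\lambda=1$.

On $\gamma$ we have $2z_iw_i=\varepsilon(a_i^2-z_i^2)$, and hence $w_i\ge-\varepsilon z_i/2$. So the accumulation points at $\lambda=1$ solve the LCP. Finally, the count in Proposition 3.1, with $d=2$ and no sign patterns, gives $\operatorname{ord}\gamma\le n2^{n-1}$. □

## 9. Conclusion

The insensitivity to dimension reported in [14] cannot be turned into a worst-case theorem. Even a bound of $2^n$ times a polynomial, which holds for $\Lambda$, $\Theta$, and $K$ on P-matrices, fails for both artificial homotopies. For $\rho_a$ it fails on diagonal matrices, where the exact base is $3$. For $\Psi_a$ it fails on curves that have no turning points or singularities for $\lambda<1$.

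The authors of [14] expected that a more efficient globally convergent map could be found. In terms of worst-case relative length, $\Phi_a$ is such a map. Theorem 7.2 shows that its bound on the order cannot be reached by changing the admissible function in $\rho_a$ or $\Psi_a$.

These results concern the curves and the trackers that follow them closely. They do not apply to methods that jump between distant parts of a curve. Two questions remain open. The worst-case base for $\Psi_a$ on P-matrices lies between $4$ and $6$, and we have not determined it. We also do not know whether a base above $2$ is possible for $\Psi_a$ when $M$ is symmetric positive definite and $a=e$.
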